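# How Often Must Roughness Recur? A Sharp Threshold for Smoothness-Adaptive Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Jiang (2023) adapt to unknown smoothness in dynamic pricing by assuming self-similarity: at every scale, the error of the worst polynomial bin follows a power law. We drop the power law and ask whether the *location* of the rough bins can replace it. A demand function is $\kappa$-recurrent if, for every $h$, each price window of length $h^\kappa$ contains a bin of length $h$ whose error is comparable to the worst one. For polynomials of degree $l$, we show that a policy can match the regret bound of the best number of bins, up to a factor $T^{o(1)}$, if and only if $\kappa\ge\frac{l+1}{l+2}$. Strictly above this threshold the loss is polylogarithmic. Below it the optimal loss is $T^{\gamma(\kappa)+o(1)}$, and we determine $\gamma$ exactly. No Hölder condition is assumed.

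## 1 INTRODUCTION

A standard way to price under nonparametric demand is to cut the price range into $N$ bins and fit a polynomial on each. If the approximation error is $e(1/N)$, the regret over $T$ periods is $\widetilde O(Te(1/N)+\sqrt{NT})$. The best $N$ depends on the unknown demand.

Ye and Jiang (2023) show that it cannot be learned for free in general, and they recover adaptivity under self-similarity. Their condition takes a maximum over bins, so the bin that witnesses the roughness may sit at a very unprofitable price. Their algorithm therefore measures the error at a coarse scale and extrapolates along the power law $e(h)\asymp h^\beta$. Without the power law, a seller must measure roughness near the scale at which she operates, and she pays for every measurement in revenue. This suggests a question.

*If nothing is known about how the error depends on the scale, how densely must rough bins be spread over the price range for adaptation to be possible?*

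Let $l$ be the polynomial degree and put $m=l+1$. The answer is expressed by

$$
\kappa^*=\frac m{m+1},\qquad
\gamma(\kappa)=\max\left\{0,\ \frac{m(1-2\kappa)}{6m+2+4m\kappa},\ \frac{m\,(m-(m+1)\kappa)}{(2m+1)(3m+1)(1+\kappa)}\right\}. \tag{1}
$$

Note that $\gamma(\kappa)=0$ exactly when $\kappa\ge\kappa^*$. Our results are as follows.

- **Adaptivity without a Power Law:** Suppose roughness of scale $h$ recurs in every window of length $h^\kappa$, with $\kappa>\kappa^*$. Then one policy matches each demand function's best bound up to a polylogarithmic factor. This condition leaves the Hölder minimax rates unchanged.
- **A Sharp Threshold:** For $\kappa<\kappa^*$, every policy loses a power of $T$. When $l\ge1$, this holds even for decreasing demand with binary purchases.
- **The Exact Price of Adaptation:** The optimal loss is $T^{\gamma(\kappa)+o(1)}$ for every $\kappa\in[0,1]$. The case $\kappa=0$ covers all continuous demand functions.

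**Organization and Notation.** Section 2 reviews earlier work and Section 3 gives the model. Section 4 states the condition and the lower bounds. Section 5 presents the policy, and Section 6 concludes. Proofs not given in the text are in the appendices.

We write $\|\cdot\|$ for the supremum norm. A *window* is a closed subinterval of $[0,1]$. A *dyadic* length is $2^{-\nu}$ for an integer $\nu\ge0$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $l$, except in the example and the lower bounds, where they may depend on all fixed parameters.

## 2 RELATED LITERATURE

**Nonparametric Dynamic Pricing.** Kleinberg and Leighton (2003) study posted prices with unknown demand. Wang, Chen and Simchi-Levi (2021) obtain the rate $T^{(\beta+1)/(2\beta+1)}$ for known integer smoothness $\beta$. Ye and Jiang (2023) estimate $\beta$ under self-similarity. Gong and Zhang (2025) also dispense with the Hölder constant $L$, at the cost of a factor $1+L$, and again use a similarity condition for $\beta$. These guarantees are indexed by a Hölder exponent. Ours is indexed by the whole error function.

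**Continuum-Armed Bandits.** Locatelli and Carpentier (2018) prove that adaptation is impossible in general, and Hadiji (2019) finds the admissible rates over Hölder classes. Liu, Wang and Singh (2021) treat higher smoothness. Positive results use a known optimal value (Locatelli and Carpentier, 2018), regular maxima (Bull, 2015), or self-similarity (Cai and Pu, 2022; see Gur, Momeni and Wager, 2022, for contextual bandits).

Our lower bound extends the hidden-bump argument of this literature. Here a bump must be hidden in every window and at every finer scale. Our policy borrows phased elimination for misspecified linear models (Lattimore, Szepesvári and Weisz, 2020), barycentric spanners (Awerbuch and Kleinberg, 2008), and Hadiji's idea of moving from fine grids to coarse ones.

**Adaptive Inference.** Self-similarity originates in work on confidence sets (Picard and Tribouley, 2000; Giné and Nickl, 2010; Bull, 2012). Comparing fits across scales goes back to Lepski (1990). The closest condition to ours is the localized self-similarity of Patschkowski and Rohde (2019), which imposes local power laws in order to build confidence bands. In those problems an observation costs the same everywhere. We know of no earlier result relating the spacing of rough bins to regret.

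## 3 PRELIMINARIES

**Problem Description.** We index prices by $x\in[0,1]$ through $p(x)=p_{\min}+(1-p_{\min})x$, where $0<p_{\min}<1$. In each period $t\le T$, with $T\ge3$, the seller chooses $x_t$. She observes a demand $d_t\in[0,1]$, drawn afresh from a law that depends only on $x_t$ and has mean $f(x_t)$. The demand function $f:[0,1]\to[0,1]$ is continuous.

**Policy and Regret.** Let $r^*=\max_x p(x)f(x)$, and let $g=r^*-pf$ be the gap function. A possibly randomized policy $\pi$ has regret $R^\pi(f)=\mathbb E\sum_{t\le T}g(x_t)$.

**The Non-Adaptive Benchmark.** For a bounded function $u$, an interval $I$ and a window $W$, define

$$
E(u,I)=\inf_{\deg q\le l}\ \sup_I|u-q|,\qquad
e_u(h;W)=\sup_{I\subset W,\ |I|\le h}E(u,I),\qquad e_u(h)=e_u(h;[0,1]).
$$

The quantity $e_u(h;W)$ is a seminorm in $u$, and is nondecreasing in $h$ and $W$. Our benchmark is

$$
B_T(f)=\min_{N\in\mathbb N}\left\{Te_f(1/N)+\sqrt{NT}\right\}.
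$$

Up to logarithms, this is the guarantee of binned polynomial pricing when the number of bins and the bias allowance are tuned with knowledge of $f$. On the Hölder class $\mathcal H(\beta,L)$ of Ye and Jiang, with $\beta\le m$, we have $e_f(h)\lesssim Lh^\beta$. Hence

$$
B_T(f)\lesssim \sqrt T+L^{\frac1{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}. \tag{2}
$$

We use the following classical facts. Here $W^m_\infty$ consists of the functions on $[0,1]$ whose $(m-1)$th derivative is Lipschitz.

**Lemma 1.**

(a) For $h\in(0,1]$ there is $\tilde f\in W^m_\infty$ with $\|f-\tilde f\|+h^m\|\tilde f^{(m)}\|\lesssim e_f(h)$.

(b) Let $u\in W^m_\infty$. If $|u^{(m)}|\le D$ on $I$, then $E(u,I)\le D|I|^m$. If $u^{(m)}$ has constant sign and $|u^{(m)}|\ge D$ on $I$, then $E(u,I)\gtrsim D|I|^m$.

(c) For $u\in W^m_\infty$, we have $\|u'\|\lesssim\|u\|+\|u\|^{1-1/m}\|u^{(m)}\|^{1/m}$.

*Proof.* An $m$th difference of $u$ with nodes in $I$ has modulus at most $2^mE(u,I)$. This gives the lower bound in (b), and Taylor's formula gives the upper bound. It also shows that the $m$th modulus of smoothness satisfies $\omega_m(f,h/m)\le2^me_f(h)$. Part (a) then follows from $\inf_u\{\|f-u\|+t^m\|u^{(m)}\|\}\lesssim\omega_m(f,t)$ (DeVore and Lorentz, 1993, Ch. 6, Thm. 2.4). Part (c) is the Landau–Kolmogorov inequality on an interval (ibid., Ch. 2, §5). ∎

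By (b), the bound (2) also holds with $\beta=m$ and $L=\|f^{(m)}\|$.

## 4 ADAPTIVITY WITHOUT A POWER LAW

### 4.1 Recurrence Condition

**Definition 1.** Let $\kappa\in[0,1]$ and $M\in(0,1]$. A demand function $f$ belongs to $\mathcal R(\kappa,M)$ if

$$
e_f(h;W)\ge M\,e_f(h)\quad\text{for every }h\in(0,1]\text{ and every window }W\text{ of length }h^\kappa. \tag{3}
$$

The classes shrink as $\kappa$ or $M$ grows. At $\kappa=0$ the condition is empty. At $\kappa=1$ it says that all bins of a given length are comparably rough.

Hölder smoothness and self-similarity at all fine scales together say that $e_f(h)\asymp h^\beta$. This restricts the size of the error but not its location, while (3) does the reverse. Neither condition implies the other.

**Example 1.** Let $\phi\in C^m$ be a compactly supported orthonormal wavelet with at least $m$ vanishing moments. Consider a demand function

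$$f(x)=\bar f(x)+\sum_{j\ge0}a_j\sum_i\xi_{ji}\,\phi(2^jx-i).$$

Assume that $\bar f\in C^m$, that the $\xi_{ji}$ are bounded, and that the ratios $a_{j+1}/a_j$ stay in a compact subset of $(2^{-m},1)$. Summing two geometric series gives $e_f(2^{-j})\lesssim a_j$. Integrating against a wavelet supported on $I\subset[0,1]$ gives $a_j|\xi_{ji}|\lesssim E(f,I)+2^{-jm}$.

Suppose that, for large $j$, every window of length $2^{-\kappa j}$ contains the support of a level-$j$ wavelet with $|\xi_{ji}|\ge c>0$. Then $f\in\mathcal R(\kappa,M)$ for some $M>0$. If the variables $\sqrt{j+1}\,\xi_{ji}$ are independent standard normal, the Borel–Cantelli lemma shows that these requirements on $\xi$ hold almost surely for every $\kappa<1$. When $j^{-1}\log a_j$ has no limit, $e_f$ follows no power law.

### 4.2 Difficulty of Adaptation

The price of adaptation is

$$
\mathsf P_T(\kappa,M)=\inf_\pi\ \sup_{f\in\mathcal R(\kappa,M)}\frac{R^\pi(f)}{B_T(f)},
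$$

where the supremum also runs over the demand laws.

**Theorem 1.** *There is $M_0=M_0(l,p_{\min})>0$ such that, for $M\le M_0$, $\kappa<\kappa^*$ and all large $T$,*

$$\mathsf P_T(\kappa,M)\gtrsim T^{\gamma(\kappa)}.$$

*Bernoulli demands suffice. If $l\ge1$ and $f$ is also required to be strictly decreasing, the price remains at least a positive power of $T$.*

The two nonzero terms in (1) come from two base instances. The first is constant demand. The second is an equal-revenue curve with dips on the gaps of a Cantor set of positive measure. The Cantor set leaves many places in which to hide a better price. The dips hold the other rough bins that (3) requires, and make them expensive to find. The proof is in Appendix A.2.

### 4.3 Minimax Lower Bound

Even the strongest recurrence condition preserves the minimax rate.

**Theorem 2.** *For $0<\beta\le m$, $L>0$, $M\le M_0$ and all large $T$,*

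$$\inf_\pi\ \sup_{f\in\mathcal H(\beta,L)\cap\mathcal R(1,M)}R^\pi(f)\gtrsim T^{\frac{\beta+1}{2\beta+1}}.$$

The proof is in Appendix A.3.

## 5 ALGORITHM AND REGRET ANALYSIS

### 5.1 Algorithm Description

The policy eliminates prices at accuracies $\varepsilon_j=2^{-j}$. Each level starts from a very fine mesh. The policy may *scan* all surviving prices at the current mesh. Alternatively, it may *audit* one window, which by (3) can certify a coarser mesh for the whole price range. It takes the cheaper option. At the finest meshes it always audits, near a price found by a short pilot.

Here is the intuition for the threshold. A scan at mesh $h$ and accuracy $\varepsilon$ costs at most about $1/(h\varepsilon)$. An audit of a window of length $w$ takes about $w/(h\varepsilon^2)$ periods, and the gap can grow to $\varepsilon(w/h)^m$ across that window. The two costs balance at $w=h^{m/(m+1)}$.

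Both operations use the same routine. Let $N_h(S)$ count the closed dyadic cells of length $h$ that meet a compact set $S$.

**FIT$(S,h,\varepsilon)$.** In each such cell $V$, choose $m$ points of $S\cap V$ that maximize the absolute Vandermonde determinant. If $S\cap V$ has fewer than $m$ points, take them all. Post each chosen price for $\lceil\varepsilon^{-2}\ln T\rceil$ periods. On $S\cap V$, let $\hat f$ be the polynomial interpolating the average demands. At a point shared by two cells, use either value.

The inputs of the policy are $T,l,\kappa,M$ and a number $\theta\in[0,1)$. Set

$$
\lambda=\theta\kappa,\qquad \rho=T^{\gamma(\lambda)},\qquad n=\rho^{\frac{2m+1}m},\qquad h_*=(n/T)^{\frac1{1+2\lambda}},\qquad w_*=h_*^\lambda .
$$

Then $1\le n<T$ and $Tw_*^2h_*=n$. Let $k$ be the least positive integer with $\theta^k\log_2T<1$, and put

$$\Lambda=2(m+1)\left(\frac{3m+5}M\right)^k.$$

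**Algorithm 1: Audit-and-Eliminate Pricing (AEP).** The algorithm stops when the $T$ periods are used up.

1. *Pilot.* Run MOSS (Audibert and Bubeck, 2009) for $T_0=\lceil Tw_*/n\rceil$ periods on $\lceil1/w_*\rceil+1$ equally spaced prices that include $0$ and $1$. Let $\hat x$ be the price posted in a uniformly random pilot period. Set $A_0=[0,1]$.
2. For $j=0,1,2,\dots$, let $\varepsilon=\varepsilon_j$. Initialize $h$ to the smallest dyadic length $h_j\ge\min\{1,n/(T\varepsilon^2)\}$.
   - While $h<1$:
     - (i) Write $h=2^{-\nu}$. Put $h^+=2^{-\lfloor\theta\nu\rfloor}$ and $w=(h^+)^\kappa$.
     - (ii) If $h<h_*$, let $W$ be a window of length $w$ containing $\hat x$.
     - (iii) If $h\ge h_*$, let $i\le j$ be the largest index such that $A_i$ contains a window $W$ of length $w$. If $\varepsilon_iN_h(W)\ge\varepsilon N_h(A_j)$, leave the loop.
     - (iv) *Audit.* Compute $\hat f=\mathrm{FIT}(W,h,\varepsilon)$. Let $h'$ be the largest dyadic length in $(h,h^+]$ with $e_{\hat f}(h';W)\le(2m+3)\varepsilon$. If there is none, let $h'=h$.
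     - (v) Set $h\leftarrow h'$. If $h'<h^+$, leave the loop.
   - *Scan.* Compute $\hat f=\mathrm{FIT}(A_j,h,\varepsilon)$. Let $A_{j+1}$ be the closure of
   $$\Big\{x\in A_j:\ p(x)\hat f(x)\ge\sup_{A_j}p\hat f-3\Lambda\varepsilon\Big\}.$$

Each level has at most $k$ audits, because $h_j\ge1/T$. There are $O(\ln T)$ levels. Whenever step (i) is reached,

$$
h<w\le2h^\lambda,\qquad s:=T\varepsilon^2h\ge n, \tag{4}
$$

and any window of length $w$ meets at most $3w/h$ cells.

### 5.2 Accuracy of the Audits

Fix $f\in\mathcal R(\kappa,M)$, and write $e=e_f$, $B=B_T(f)$ and $\delta=B/T$. Let $j^\circ$ be the first level with $\varepsilon_j<C_0\rho\delta$, where $C_0=C_0(l)\ge1$ is a large constant.

Let $\mathcal G$ be the event that every average computed by FIT is within that call's $\varepsilon$ of its mean. There are at most $T$ averages, so Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le2/T$.

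**Lemma 2.** *On $\mathcal G$, for all $j\le j^\circ$,*

$$\{g\le\Lambda\varepsilon_j\}\subset A_j\subset\{g\le10\Lambda\varepsilon_j\}. \tag{5}$$

*If a level $j<j^\circ$ leaves the loop at step (v), then $e(2h')>\varepsilon_j$.*

The next lemma is the main step. It says that auditing and scanning cannot both be expensive.

**Lemma 3.** *On $\mathcal G$, at every comparison in step (iii) of a level $j<j^\circ$,*

$$Q:=\varepsilon^{-2}\min\{\varepsilon_iN_h(W),\ \varepsilon N_h(A_j)\}\lesssim\rho B.$$

**Lemma 4.** *The pilot and all audits with $h<h_*$ have total expected regret $O(k\rho B\ln^2T)$.*

Lemma 2 is proved in Appendix B, and Lemmas 3 and 4 in Appendix C.

### 5.3 Regret Analysis

**Theorem 3.** *For every $f\in\mathcal R(\kappa,M)$,*

$$R^{\mathrm{AEP}}(f)\lesssim k\Lambda\,(\ln T)^2\;T^{\gamma(\theta\kappa)}\,B_T(f).$$

*For fixed $l,M,\theta$, the factor $k\Lambda$ is bounded by a power of $\ln T$, up to a constant.*

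*Proof.* The event $\mathcal G^c$ contributes at most $2$. Lemma 4 covers the pilot and the audits with $h<h_*$. We bound the remaining calls on $\mathcal G$.

By (5), a call FIT$(S,h,\varepsilon)$ with $S\subset A_i$ and $i\le j^\circ$ has regret at most $O(\Lambda\ln T)$ times its *nominal cost* $\varepsilon_iN_h(S)/\varepsilon^2$.

Put $h_B=T/B^2\le1$. The minimizer $N$ in the definition of $B$ satisfies $1/N\ge h_B$ and $e(1/N)\le\delta$. Therefore

$$e(h_B)\le\delta,\qquad \frac1{h_B\delta}=B. \tag{6}$$

Consider a level $j<j^\circ$, so that $\varepsilon\ge\delta$. Its calls are of three kinds.

- An audit, or a scan that follows an exit at (iii), has nominal cost $Q\lesssim\rho B$ by Lemma 3.
- A scan that follows an exit at (v) has $e(2h)>\varepsilon\ge e(h_B)$ by Lemma 2. So $2h>h_B$, and its nominal cost is at most $1/(h\varepsilon)\le2B$.
- A scan with $h=1$ has nominal cost $1/\varepsilon\le B$.

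Now consider the levels $j\ge j^\circ$. All periods spent in $A_{j^\circ}$ together cost at most $10\Lambda\varepsilon_{j^\circ}T\lesssim\Lambda\rho B$. Any other call is an audit inside some $A_i$ with $i<j^\circ$. By step (iii) and (4), its nominal cost is at most

$$N_h(A_j)/\varepsilon\le1/(h\varepsilon)\le T\varepsilon\lesssim\rho B.$$

There are $O(k\ln T)$ calls, which proves the bound. The last claim holds because $k=O(1+\ln\ln T)$. ∎

**Corollary 1.**

(a) *If $\kappa>\kappa^*$, then AEP with $\theta=\kappa^*/\kappa$ has regret $\widetilde O(B_T(f))$, uniformly over $\mathcal R(\kappa,M)$.*

(b) *For every $\kappa\in[0,1]$ and $M\le M_0$, we have $\mathsf P_T(\kappa,M)=T^{\gamma(\kappa)+o(1)}$.*

(c) *One policy, which knows neither $\kappa$ nor $M$, has regret at most $T^{o(1)}B_T(f)$ on every class $\mathcal R(\kappa,M)$ with $\kappa\ge\kappa^*$.*

*Proof.* Part (a) holds because $\gamma(\kappa^*)=0$.

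For the upper bound in (b), let $\theta\uparrow1$ and use the continuity of $\gamma$. The lower bound is Theorem 1 when $\kappa<\kappa^*$. Otherwise it follows from Theorem 2 and (2).

For (c), use the inputs $\kappa^*$, $1/\ln T$ and $\theta=1-1/\ln\ln T$ when $T$ is large. Then $\ln(k\Lambda)=O((\ln\ln T)^3)$ and $\gamma(\theta\kappa^*)\to0$. ∎

In particular, under the condition in (a), AEP attains (2) up to logarithms without knowing $\beta$ or $L$.

## 6 CONCLUSION

Recurrence of roughness in price can replace a power law in scale. The critical spacing is $h^{(l+1)/(l+2)}$, and (1) gives the loss at every sparser spacing.

Several points remain open. At $\kappa=\kappa^*$ we prove a loss of $T^{o(1)}$, and we do not know whether it is polylogarithmic. Our lower bounds take $M$ below a fixed constant. For decreasing demand with $l\ge1$ we identify the threshold, but not the exact exponent below it.

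---

# Supplementary Materials

## A PROOFS OF THE LOWER BOUNDS

### A.1 Technical Lemmas

Let $\psi$ be the B-spline of degree $m$ with $m+2$ equally spaced knots from $0$ to $1$, scaled so that $\max\psi=\psi(1/2)=1$. It vanishes outside $(0,1)$, and its $(m-1)$th derivative is Lipschitz on $\mathbb R$. Its $m$th derivative is a nonzero constant on each of the $m+1$ pieces. Also $\psi(y)\gtrsim\min\{y,1-y\}^m$ on $[0,1]$. Let $\psi_J$ be its affine copy on an interval $J$.

Let $\mathcal J$ be a family of windows with disjoint interiors and lengths at most $v$. Call it *$(\kappa,v)$-dense* if, for each $t\in(0,1]$, every window of length $t^\kappa$ shares an interval of length $\min\{t,v\}/2$ with some member of $\mathcal J$.

**Lemma 5.** *Let $\mathcal J$ be $(\kappa,v)$-dense, and let $\varphi=A\sum_{J\in\mathcal J}\pm(|J|/v)^m\psi_J$ with $A>0$. There is $c_0=c_0(l)>0$ with the following property. If $f$ satisfies (3) with constant $M$ and $\|f^{(m)}\|\le c_0Av^{-m}$, then $f+\varphi$ satisfies (3) with constant $c_0M$.*

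*Proof.* Put $\Omega(t)=A\min\{1,t/v\}^m$. The series converges uniformly, with $\|\varphi\|\le A$ and $\|\varphi^{(m)}\|\lesssim Av^{-m}$. So $e_\varphi(t)\lesssim\Omega(t)$.

A window $W$ of length $t^\kappa$ contains an interval of length at most $t$ and at least $\min\{t,v\}/(2m+2)$ that lies within one polynomial piece of one bump. For small $c_0$, the derivative $(f+\varphi)^{(m)}$ has constant sign and modulus $\gtrsim Av^{-m}$ there. Lemma 1(b) gives $e_{f+\varphi}(t;W)\gtrsim\Omega(t)$. Therefore

$$
e_{f+\varphi}(t)\le\frac{e_f(t;W)}M+e_\varphi(t)\le\frac{e_{f+\varphi}(t;W)+2e_\varphi(t)}M\lesssim\frac{e_{f+\varphi}(t;W)}M.\qquad∎
$$

We build dense families by a *placement* with spacing $\omega\le1$ and width $v\le\omega/5$. It may start from one given window of length $v$, called the seed. In generation $u=0,1,\dots$, cut $[0,1]$ into $\lceil4/\omega_u\rceil$ equal closed blocks, where $\omega_u=2^{-\kappa u}\omega$. Their length lies between $\omega_u/5$ and $\omega_u/4$. In each block that meets neither the seed nor an interval of an earlier generation, choose any interval of length $2^{-u}v$.

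**Lemma 6.** *For each $u$, every window of length $\omega_u$ shares an interval of length $2^{-u}v$ with a placed interval. If $\omega\le h^\kappa$ and $v\ge h$ for some $h>0$, then the placed family is $(\kappa,v)$-dense.*

*Proof.* The window contains three consecutive blocks of generation $u$. The middle one meets a placed interval of length at least $2^{-u}v$. Each block is at least $2^{-u}v$ long, so the first claim follows.

For the second claim, use $u=0$ when $t\ge h$. When $t<h$, choose $u$ with $t/2<2^{-u}h\le t$. Then $\omega_u\le t^\kappa$ and $2^{-u}v>t/2$. ∎

Finally, the $m$th derivative of $1/p(x)$ has constant sign and varies by a factor of at most $p_{\min}^{-m-1}$. By Lemma 1(b), every function $a/p+\text{const}$ satisfies (3) for all $\kappa$, with a constant $M'(l,p_{\min})$. We apply Lemma 5 at most twice, so we may take $M_0=c_0^2M'$.

### A.2 Proof of Theorem 1

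Demands are Bernoulli. Fix a policy $\pi$. We will choose $h$ of the order of a negative power of $T$. Put $w=h^\kappa$, so that $w/h\to\infty$.

**Step 1: two base instances.** Write $g_0$ for the gap function of the base instance $f_0$.

*Instance I* ($\kappa<1/2$). Take $f_0=1/2$, $\varepsilon=w/4$ and $b=w$. Then $g_0=(1-p)/2$ and $B_T(f_0)=\sqrt T$.

*Instance II* ($0<\kappa<\kappa^*$). Place *holes* with spacing $w/5$ and width $v=c_1w$. Their total length is at most $25c_1\sum_u2^{-(1-\kappa)u}$, which is at most $1/8$ for small $c_1$. Put $a=p_{\min}/2$, $b=a/2$, $\varepsilon=bw$, and

$$
\chi=b\sum_{\text{holes }J}(|J|/v)^m\psi_J,\qquad f_0=\frac ap+a\varepsilon-\chi .
$$

Since $bv^{-m}\to\infty$, Lemmas 5 and 6 give $f_0\in\mathcal R(\kappa,c_0M')$. Also $\|f_0^{(m)}\|\lesssim bw^{-m}$. Since $\chi(1)=0$, the optimal revenue is $a+a\varepsilon$, and

$$g_0=a\varepsilon(1-p)+p\chi.$$

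We next use a second placement, with spacing $w$ and width $h$. In both instances it has the following property.

> (∗) Each block of generation $u$ contains an interval of length $\gtrsim2^{-u}w$ on which $g_0\gtrsim2^{-um}b$.

In Instance I, take the left half of the block. In Instance II, the block has length at least $2^{-\kappa u}w/5$. By Lemma 6 it shares an interval of length $2^{-u}v$ with a hole $J$. On the middle third of that interval,

$$\chi\gtrsim b\,(|J|/v)^m\,(2^{-u}v/|J|)^m=2^{-um}b.$$

**Step 2: hiding the bumps.** Let $\mu(S)$ be the expected number of periods that $\pi$ spends in $S$ under $f_0$. Then $R_0:=R^\pi(f_0)=\int g_0\,d\mu$.

Instance I uses no seed. In Instance II, the points $z\in[1/8,1/2]$ with $\chi(z)=0$ have measure at least $1/4$, and $g_0\gtrsim\varepsilon$ on $[0,3/4]$. By Fubini's theorem, one such $z$ satisfies

$$\mu([z-h/2,z+h/2])\le4h\,\mu([0,3/4])\lesssim\frac{hR_0}\varepsilon=\frac{hR_0}{wb}.$$

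This interval is the seed.

Suppose a block $U$ of generation $u$ is to receive an interval. The interval in (∗) contains $\gtrsim w/h$ candidates of length $2^{-u}h$ with disjoint interiors. Choose the candidate $J$ whose interior has the least $\mu$-measure. Then

$$\mu(\operatorname{int}J)\lesssim\frac hw\cdot\frac{2^{um}}b\int_{\operatorname{int}U}g_0\,d\mu.$$

Let $\varphi=\varepsilon\sum_J(|J|/h)^m\psi_J$, summed over all placed intervals including the seed, and let $f_1=f_0+\varphi$. Summing over blocks and generations gives

$$
\int\varphi^2d\mu\lesssim\frac{\varepsilon^2hR_0}{wb}\Big(1+\sum_u2^{-um}\Big)\lesssim\frac{\varepsilon^2hR_0}{wb}. \tag{7}
$$

Put $\zeta=m-(m+1)\kappa>0$. In Instance II we have $bw^{-m}=h^\zeta\,\varepsilon h^{-m}$, and in Instance I we have $f_0^{(m)}=0$. In both cases Lemmas 5 and 6 give $f_1\in\mathcal R(\kappa,M_0)$ for large $T$, and $\|f_1^{(m)}\|\lesssim\varepsilon h^{-m}$. Both $f_0$ and $f_1$ take values in $[p_{\min}/4,3/4]$.

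**Step 3: a dichotomy.** Adding $\varphi$ raises the optimal revenue by at least $2c\varepsilon$, for a constant $c>0$.

- In Instance I, the last block of generation $0$ receives a bump. At its centre $p\ge1-\varepsilon\ge3/4$, so the revenue is at least $\frac12-\frac\varepsilon2+\frac{3\varepsilon}4$.
- In Instance II, the revenue at $z$ is at least $a+2a\varepsilon$.

Under $f_1$, every price with $\varphi\le c\varepsilon$ therefore has gap at least $c\varepsilon$. Let $Z$ count the periods with $\varphi(x_t)>c\varepsilon$. Markov's inequality and the chain rule give

$$\mathbb E_0Z\le(c\varepsilon)^{-2}\int\varphi^2d\mu,\qquad \mathrm{KL}(\mathbb P_0\|\mathbb P_1)\lesssim\int\varphi^2d\mu.$$

Our choices of $h$ will ensure $s:=T\varepsilon^2h\ge1$. Suppose $\int\varphi^2d\mu$ is below a small enough constant. Then $\mathbb E_0Z\le T/4$, and Pinsker's inequality gives $\mathbb E_1Z\le T/2$. Together with (7), this shows that

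$$
R^\pi(f_0)\gtrsim\frac{wb}{\varepsilon^2h}\qquad\text{or}\qquad R^\pi(f_1)\gtrsim T\varepsilon. \tag{8}
$$

**Step 4: the choice of $h$.** By (2),

$$B_T(f_1)\lesssim(\varepsilon h^{-m})^{\frac1{2m+1}}T^{\frac{m+1}{2m+1}}=T\varepsilon\,s^{-\frac m{2m+1}}.$$

So the second alternative in (8) gives a ratio $\gtrsim s^{m/(2m+1)}$.

In Instance I, the first alternative gives a ratio $\gtrsim1/(h\sqrt T)$. Take $h=T^{-(4m+1)/(6m+2+4m\kappa)}$. Both ratios are then $\gtrsim T^{m(1-2\kappa)/(6m+2+4m\kappa)}$.

In Instance II, choose $h$ so that $s=h^{-\zeta/(2m+1)}$. Then (2) gives

$$B_T(f_0)\lesssim h^{\frac\zeta{2m+1}}\,T\varepsilon\,s^{-\frac m{2m+1}}=\frac{T\varepsilon}s\,s^{-\frac m{2m+1}}.$$

The first alternative in (8) reads $R^\pi(f_0)\gtrsim T\varepsilon/s$. So both ratios are

$$\gtrsim s^{\frac m{2m+1}}=h^{-m\zeta/(2m+1)^2}. \tag{9}$$

Here $h\asymp T^{-(2m+1)/((3m+1)(1+\kappa))}$, which gives the last exponent in (1). At $\kappa=0$ the exponent from Instance I is the larger one. This proves $\mathsf P_T\gtrsim T^{\gamma(\kappa)}$.

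**Step 5: decreasing demand.** Let $m\ge2$. The classes are nested, so we may assume $1/2<\kappa<\kappa^*$. Repeat Instance II with $b=c_2w$ and $\varepsilon=bw$. We still have $bv^{-m}\to\infty$, so the argument up to (9) is unchanged. Again $h$ is of the order of a negative power of $T$.

Now $\|\chi'\|\lesssim c_2/c_1$ and $\|\varphi'\|\lesssim h^{2\kappa-1}\to0$, while $(a/p)'\le-a(1-p_{\min})$. For small $c_2$, both $f_0$ and $f_1$ are strictly decreasing. ∎

### A.3 Proof of Theorem 2

Cut $[0,1]$ into $N$ equal cells $J_1,\dots,J_N$. This family is $(1,1/N)$-dense. Put

$$A=C_1aN^{-\beta},\qquad f_0=\frac ap-A\sum_i\psi_{J_i},\qquad f_i=f_0+2A\psi_{J_i}.$$

Since $\beta\le m$, a large constant $C_1$ makes Lemma 5 applicable for every $a$ and $N$. The Hölder norms of these functions are $O(a)$ uniformly in $N$. Fix $a\le p_{\min}/2$ so small that they all lie in $\mathcal H(\beta,L)$. For large $N$ their values lie in $[a/2,3/4]$, and they belong to $\mathcal R(1,M_0)$.

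Let $T_i$ count the periods spent in the interior of $J_i$. Some $i$ has $\mathbb E_0T_i\le T/N$, so for Bernoulli demands $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\lesssim TN^{-2\beta-1}$. Take $N=\lceil C_2T^{1/(2\beta+1)}\rceil$ with $C_2$ large. Pinsker's inequality gives $\mathbb E_iT_i\le T/2$.

Under $f_i$, the revenue is at most $a$ outside the interior of $J_i$, and its maximum is at least $a+p_{\min}A$. The regret is thus at least $p_{\min}AT/2\gtrsim T^{(\beta+1)/(2\beta+1)}$. ∎

## B PROOF OF THE ACCURACY OF THE AUDITS

By (6) and Lemma 1(a), there is a function $\tilde f$ with

$$
\|f-\tilde f\|\lesssim\delta,\qquad\|\tilde f^{(m)}\|\lesssim D:=\delta h_B^{-m}=T^m\delta^{2m+1}. \tag{10}
$$

Also $T^{-1/2}\le\delta\le2$. We keep this notation in Appendix C.

*Proof of Lemma 2.* **Error of FIT.** By Cramer's rule, the Lagrange polynomials of determinant-maximizing nodes are bounded by $1$ on $S\cap V$. Let $q$ be the best approximation to $f$ on $V$. On $\mathcal G$ we have $|\hat f-q|\le\varepsilon+e(h)$ at the nodes, and hence $|\hat f-q|\le m(\varepsilon+e(h))$ on $S\cap V$. Thus

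$$|\hat f-f|\le(m+1)(\varepsilon+e(h))\quad\text{on }S. \tag{11}$$

If $S\cap V$ has fewer than $m$ points, they are all nodes and (11) is immediate.

**The initial mesh.** Let $j<j^\circ$, so that $\varepsilon\ge C_0\rho\delta$. Since $h_j\le2n/(T\varepsilon^2)$ and $n^m=\rho^{2m+1}$, (10) gives

$$e(h_j)\lesssim\delta+Dh_j^m\lesssim\delta+\varepsilon(\rho\delta/\varepsilon)^{2m+1}.$$

For large $C_0$ it follows that $e(h_j)\le\varepsilon$.

**An accepted mesh.** Suppose an audit returns $h'>h$. The window $W$ contains a window of length $(h')^\kappa$. By (3) and (11),

$$Me(h')\le e_f(h';W)\le(2m+3)\varepsilon+(m+1)(\varepsilon+e(h)).$$

Each audit therefore multiplies $\varepsilon+e(h)$ by at most $(3m+5)/M$. There are at most $k$ audits. By (11), the scan at level $j$ has error at most $\Lambda\varepsilon$.

**A rejected mesh.** If $h'<h^+$, then $2h'$ failed the test. By (11) and $h\le2h'$,

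$$(2m+3)\varepsilon<e_{\hat f}(2h';W)\le(m+2)\,e(2h')+(m+1)\varepsilon.$$

Hence $e(2h')>\varepsilon$.

**The active sets.** The inclusions (5) hold for $j=0$, because $g\le1\le\Lambda$. Assume them for some $j<j^\circ$. Then $A_j$ contains an optimal price, so $\sup_{A_j}p\hat f$ is within $\Lambda\varepsilon_j$ of $r^*$.

A point with $g\le\Lambda\varepsilon_{j+1}$ lies in $A_j$ and has $p\hat f\ge r^*-2\Lambda\varepsilon_j$, so it survives. A survivor has $g\le5\Lambda\varepsilon_j=10\Lambda\varepsilon_{j+1}$. This bound passes to the closure because $g$ is continuous. ∎

## C PROOFS OF THE COST BOUNDS

### C.1 The Role of the Exponent

Define

$$
\Psi(s,h)=\max\left\{1,\ \ s^{-1/2}h^{\lambda-1/2},\ \ \left(s^{-(m+1)}h^{(m+1)\lambda-m}\right)^{\frac1{2m+1}}\right\}.
$$

**Lemma 7.** *If $s\ge n$ and $h_*\le h\le1$, then $\Psi(s,h)\le\rho$.*

*Proof.* A term in which $h$ has a nonnegative exponent is at most $1$. Any other term is largest at $(n,h_*)$. Write $y=\gamma(\lambda)/m$. Then

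$$\rho=T^{my},\qquad n=T^{(2m+1)y},\qquad h_*=T^{-\eta},\qquad\eta=\frac{1-(2m+1)y}{1+2\lambda}.$$

At $(n,h_*)$, the second and third terms are at most $\rho$ exactly when

$$\eta(1-2\lambda)\le(4m+1)y\qquad\text{and}\qquad\eta\,(m-(m+1)\lambda)\le(2m+1)^2y,$$

respectively. These rearrange to

$$y\ge\frac{1-2\lambda}{6m+2+4m\lambda}\qquad\text{and}\qquad y\ge\frac{m-(m+1)\lambda}{(2m+1)(3m+1)(1+\lambda)}.$$

Both hold by (1). ∎

### C.2 Proof of Lemma 3

**Step 1: covering the active set.** Put $\sigma=\min\{1,(\varepsilon/D)^{1/m}\}$. Since $\varepsilon\ge\delta$, we have $\sigma\ge h_B$. Cut $[0,1]$ into $\lceil1/\sigma\rceil$ equal closed intervals $U$. By (10), each has a polynomial $q_U$ of degree at most $l$ with $|f-q_U|\le C\varepsilon$ on $U$, where $C=C(l)$.

By (5), the set

$$\{x\in U:\ r^*-p(x)q_U(x)\le(10\Lambda+C)\varepsilon\}$$

contains $A_j\cap U$. It is a sublevel set of a polynomial of degree at most $m$, so it consists of at most $m+1$ intervals. On each of them $g\lesssim\Lambda\varepsilon$.

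Let $I$ be the longest of these intervals over all $U$, and let $\tau=|I|\le\sigma$. We have $\tau>0$, because $A_j$ contains a neighbourhood of an optimal price. Counting cells gives

$$N_h(A_j)\lesssim\frac{\tau+h}{\sigma h}. \tag{12}$$

**Step 2: finding a cheap window.** We claim that some window $W'$ of length $w$ satisfies

$$\max_{W'}g\lesssim\Lambda\varepsilon\max\{1,w/\tau\}^m.$$

If $w\le\tau$, take $W'\subset I$. Otherwise take $W'\supset I$, and let $q$ be the degree-$l$ Taylor polynomial of $\tilde f$ at a point of $I$. Since $D\tau^m\le\varepsilon$, (10) gives

$$|f-q|\lesssim\varepsilon\ \text{ on }I,\qquad|f-q|\lesssim\varepsilon(w/\tau)^m\ \text{ on }W'.$$

The polynomial $r^*-pq$ has degree at most $m$ and is $O(\Lambda\varepsilon)$ in modulus on $I$. Lagrange interpolation at $m+1$ equally spaced points of $I$ shows that it is $O(\Lambda\varepsilon(w/\tau)^m)$ on $W'$. This proves the claim.

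If $i<j$, then $A_{i+1}$ does not contain $W'$. By (5), $\max_{W'}g>\Lambda\varepsilon_i/2$. Whether or not $i<j$, we obtain

$$\varepsilon_i\lesssim\varepsilon\max\{1,w/\tau\}^m. \tag{13}$$

**Step 3: combining the two bounds.** By (12), (13) and $N_h(W)\le3w/h$,

$$
Q\lesssim\frac1{h\varepsilon}\min\left\{\frac{\tau+h}\sigma,\ w\max\{1,w/\tau\}^m\right\}\le\frac1{\sigma\varepsilon}+\frac{w\,\sigma^{-m/(m+1)}}{h\varepsilon}.
$$

For the last inequality, use the first entry of the minimum if $\tau\le w\sigma^{1/(m+1)}$, and the second entry otherwise.

By (6), $1/(\sigma\varepsilon)\le B$. Put $Y=Q/B$, and note that $1/(h\varepsilon B)=\varepsilon/(s\delta)$. By (4), either $Y\lesssim1$, and we are done, or

$$Y\lesssim h^\lambda\,\sigma^{-\frac m{m+1}}\,\frac\varepsilon{s\delta}. \tag{14}$$

The trivial bound $N_h(A_j)\le1/h$ also gives

$$Y\le\frac\varepsilon{s\delta}. \tag{15}$$

Suppose $\sigma=1$. Since $\varepsilon/\delta\le\varepsilon\sqrt T=\sqrt{s/h}$, (14) gives $Y\lesssim s^{-1/2}h^{\lambda-1/2}$.

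Suppose $\sigma<1$. Then $\sigma^{-m}=T^m\delta^{2m+1}/\varepsilon$. Multiply the $(m+1)$th power of (14) by the $m$th power of (15):

$$
Y^{2m+1}\lesssim h^{(m+1)\lambda}\,\frac{T^m\delta^{2m+1}}\varepsilon\left(\frac\varepsilon{s\delta}\right)^{2m+1}=s^{-(m+1)}h^{(m+1)\lambda-m}.
$$

In both cases $Y\lesssim\Psi(s,h)$. Step (iii) has $h\ge h_*$ and $s\ge n$, so Lemma 7 gives $Y\lesssim\rho$. ∎

### C.3 Proof of Lemma 4

By (10) and Lemma 1(c), $\|\tilde f'\|\lesssim1+D^{1/m}$. Hence on any window of length at most $2w_*$, the revenue oscillates by $O(\Delta)$, where

$$\Delta=\delta+w_*+\min\{1,w_*D^{1/m}\}\le\delta+w_*+\delta\,(Tw_*)^{\frac m{2m+1}}.$$

The inequality uses $\min\{1,z\}\le z^{m/(2m+1)}$.

Since $Tw_*/n=1/(w_*h_*)\ge1$, we have $T_0\le2Tw_*/n$. Using $\delta\ge T^{-1/2}$, the identity $Tw_*^2h_*=n$ and Lemma 7,

$$
\frac{T_0\Delta}B\lesssim1+\frac{w_*^2\sqrt T}n+\frac{w_*}n(Tw_*)^{\frac m{2m+1}}\le3\Psi(n,h_*)\le3\rho.
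$$

On $K$ arms with rewards in $[0,1]$, MOSS has expected regret at most $49\sqrt{KT_0}$ over $T_0$ periods (Audibert and Bubeck, 2009). Here $KT_0\lesssim T\le B^2$, and the best grid price has gap $O(\Delta)$. The expected regret of the pilot is therefore

$$T_0\,\mathbb Eg(\hat x)\lesssim T_0\Delta+B\lesssim\rho B.$$

An audit with $h<h_*$ has $w\le2w_*$ by (4). Its number of periods is

$$\lesssim\frac{w\ln T}{h\varepsilon^2}=\frac{Tw\ln T}s\lesssim T_0\ln T.$$

Each of these periods has gap at most $g(\hat x)+O(\Delta)$. There are $O(k\ln T)$ audits on every sample path. Taking expectations bounds their total regret by $O(k\rho B\ln^2T)$. ∎
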